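\documentclass{article}

\usepackage{fullpage}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{A Simpler Analysis of Dynamic Interactive Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper we revisit the problem of learning a moving concept from noisy corrections. \citet{GMR22} gave a unified mistake bound for this problem and stated a matching lower bound. First, we prove their unified bound from scratch by a short argument that needs no earlier mistake bound and no counting of target sequences. Next we turn to their lower bound, which is false as stated: the coefficient of one of its three terms is too large. We prove a corrected version using only a change of the noise rate and Chebyshev's inequality. Finally, we give an efficient algorithm showing that the correction is necessary and that the corrected bound is tight.
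\end{abstract}

\section{Introduction}

A recommender system learns by making proposals and being corrected. Some corrections are wrong, and the preferences behind them change over time. Building on the query learning of \citet{Angluin88} and the graph search of \citet{EKS16}, \citet{EK17} modeled such learning as a noisy search for a target vertex in a graph. \citet{EKMS20} then allowed the target to move $B$ times in $R$ rounds. Their upper and lower bounds on the number of mistakes differ by a term of order $R\cdot H(B/R)$, the cost of not knowing when the moves occur.

The main result of \citet{GMR22} has two halves. Their Theorem 3.1 is an upper bound for a general transition model. Its proof counts target sequences, approximates a binomial coefficient, and invokes a theorem of \citet{EKMS20} about a learner that keeps a weight for every sequence. In Section~\ref{s:upper} we prove the whole bound without these steps, by analyzing the efficient algorithm directly.

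Their Theorem 4.2 asserts a matching lower bound, by a reduction from noisy binary search. We do not prove that statement as printed, because it is false (Corollary~\ref{c:false}). In Section~\ref{s:lower} we prove it with a smaller coefficient on $R\cdot H(B/R)$, the necessary cap at $R$, and an $O(B)$ error term, without assuming any lower bound for noisy search. Section~\ref{s:match} shows that the resulting coefficients are optimal, and is not needed for the other two proofs.

Our tools have well-known sources. Comparing the weight of the truth with the total weight is the method of \citet{EKMS20}, whose results we quote as reported by \citet{GMR22}; see \citet{DLU25} for the static case. Following one path through the weight updates is the fixed-share analysis of \citet{HW98}. Our change of measure is the standard strong-converse argument \citep{Wolfowitz57}, used for change detection by \citet{Lai98}. The counter in Section~\ref{s:match} is a form of the test of \citet{Page54}, and resembles the random walks of \citet{FRPU94}. The two constants that we obtain also appear together in coding with feedback \citep{Burnashev76} and in noisy sorting \citep{GX23}.

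\section{Preliminaries}

Logarithms are binary, $H$ is the binary entropy, and $0\le p<1/2$ is the noise rate. The relative entropy
\[
D(p\|a)=p\log\frac pa+(1-p)\log\frac{1-p}{1-a}
\]
is zero at $a=p$ and strictly increasing for $a\ge p$, since its derivative has the sign of $a-p$. We write
\[
C=D(p\|\tfrac12)=1-H(p)=1-H(1-p),\qquad C_1=D(p\|1-p)=(1-2p)\log\frac{1-p}{p}.
\]
In particular $C<C_1$.

\subsection{Static model}

The \emph{feedback graph} $G$ is a connected undirected graph on a set $V$ of $n$ concepts, with positive edge lengths and shortest-path distance $w$.

\begin{definition}[Version space \citep{EK17}]
Let $S(q,q)=\{q\}$. For a neighbor $z$ of $q$, let $S(q,z)=\{v: w(q,v)=w(q,z)+w(z,v)\}$.
\end{definition}

In each round the learner queries a vertex $q$, and makes a \emph{mistake} if $q$ is not the target $t$. An independent coin then makes the round \emph{noisy} with probability $p$, and \emph{clean} otherwise. The adversary returns feedback $z$, which is either $q$ (a \emph{confirmation}) or a neighbor of $q$. In a clean round it must ensure that $t\in S(q,z)$. In a noisy round it is unrestricted.

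\begin{definition}[Weighted median \citep{EKS16}]
A median of a distribution $\mu$ on $V$ is a vertex $q$ minimizing $\sum_v\mu(v)w(q,v)$.
\end{definition}

\begin{lemma}[\citet{EKS16}]\label{l:median}
If $q$ is a median of $\mu$, then $\mu(S(q,z))\le1/2$ for every neighbor $z$ of $q$.
\end{lemma}

\begin{proof}
Replacing $q$ by $z$ shortens the distance to each vertex of $S(q,z)$ by $w(q,z)$, and lengthens every other distance by at most $w(q,z)$. So $\mu(S(q,z))>1/2$ would contradict minimality.
\end{proof}

Our upper bounds use only this halving property, on which \citet{GMR22} also rely, so they extend to directed graphs that have it. Some such condition is needed: a directed cycle forces $\Omega(\min\{n,R\})$ mistakes even without noise or motion.

\subsection{Dynamic model}

\begin{definition}[Transition graph \citep{GMR22}]
The transition graph $G'$ is a digraph on a set $V'$ of $n'\ge n$ states. Each state $u$ is a copy of a concept $\bar u\in V$ and has at most $\Delta'$ out-neighbors other than itself, where $\Delta'\ge1$. The target of round $r$ is $t_r=\bar u_r$. Between rounds, the state $u_r$ either stays or \emph{moves} along an arc. There are $R$ rounds and at most $B<R$ moves.
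\end{definition}

The learner knows $G$, $G'$, $p$, $B$ and $R$. The adversary chooses $u_r$ before the query of round $r$, possibly depending on earlier rounds. The \emph{Drifting Target} model of \citet{EKMS20} is the case $V'=V$, where we write $\Delta$ for $\Delta'$. As in earlier work, query complexity means the expected number of mistakes.

\section{The unified model}\label{s:upper}

Algorithm~\ref{a:main} is the algorithm of \citet{GMR22}. It takes a nonnegative matrix $\pi$ on $V'$ with row sums at most $1$. With $b=B/R$, their choice is $\pi(u,u)=1-b$, $\pi(u,u')=b/\Delta'$ for each arc with $u'\ne u$, and $0$ elsewhere.

\begin{algorithm}[ht]
\caption{Likelihood update \citep{GMR22}}\label{a:main}
\begin{algorithmic}
\STATE $L_1(u)\gets1/n'$ for all $u\in V'$
\FOR{$1\le r\le R$}
\STATE $\mu_r(v)\gets\sum_{u:\bar u=v}L_r(u)\big/\sum_uL_r(u)$ for all $v\in V$
\STATE Query a median $q_r$ of $\mu_r$ and receive $z_r$
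\STATE $P_r(v)\gets1-p$ for $v\in S(q_r,z_r)$, and $P_r(v)\gets p$ for all other $v$
\STATE $L_{r+1}(u')\gets\sum_uL_r(u)P_r(\bar u)\pi(u,u')$ for all $u'\in V'$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\citet[Theorem 3.1]{GMR22}}]\label{t:upper}
Suppose $\Delta'\ge2$ or $B\le R/2$. Algorithm~\ref{a:main} uses $O(\Delta'n'+\mathrm{poly}(n))$ operations per round and $O(n')$ working space. From any initial state, its expected number of mistakes is at most
\[
\frac1C\Big(\log n'+B\log\Delta'+R\cdot H(B/R)\Big).
\]
\end{theorem}

The hypothesis loses nothing. Out-neighborhoods in \citet{GMR22} include self-loops, so with their count $\Delta'\ge2$ whenever the target can move. Their second form of the mistake bound is the substitution $\Delta'=b/\pi_{\mathrm{out}}$, where $\pi_{\mathrm{out}}$ is the weight of an arc.

\begin{proof}
The feedback of round $r$ multiplies the total weight by $Z_r=p+(1-2p)\,\mu_r(S(q_r,z_r))$. Define the target's gain to be $X_r=\log(P_r(t_r)/Z_r)$.

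\emph{Each mistake yields a gain.} Condition on everything before the coin of round $r$, and let
\[
x=\max\{\mu_r(q_r),\tfrac12\},\qquad a=p+(1-2p)x\in[\tfrac12,1-p].
\]
If $z_r=q_r$, then $Z_r\le a$. Otherwise $S(q_r,z_r)$ omits $q_r$ and has mass at most $1/2$, so its mass is at most $1-x$ and $Z_r\le1-a\le a$. This gives the following lower bounds.
\[
\begin{array}{c|cc|c}
 & P_r(t_r)/Z_r\text{ if clean} & P_r(t_r)/Z_r\text{ if noisy} & \text{mean of }X_r\\ \hline
q_r\ne t_r & (1-p)/(1-a) & p/a & D(p\|a)\ge C\\
q_r=t_r & (1-p)/a & p/(1-a) & D(p\|1-a)\ge0
\end{array}
\]
(If a noisy round confirms a correct query, the ratio is at least $1\ge p/(1-a)$. If $p=0$, ignore the noisy column.) Hence
\begin{equation}\label{e:gain}
\E[X_r\mid\text{past},t_r,q_r]\ \ge\ C\cdot\one[q_r\ne t_r].
\end{equation}

\emph{The total gain is bounded.} Put $u_{R+1}=u_R$. Keeping only the target's term in each update, and using that $\pi$ never increases the total weight, we get
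\[
\frac1{n'}\prod_rP_r(t_r)\,\pi(u_r,u_{r+1})\ \le\ L_{R+1}(u_{R+1})\ \le\ \sum_uL_{R+1}(u)\ \le\ \prod_rZ_r.
\]
Thus in every run
\begin{equation}\label{e:total}
\sum_rX_r\ \le\ \log n'+\sum_r\log\frac1{\pi(u_r,u_{r+1})}.
\end{equation}

If $b\le1/2$, a move contributes at least as much to the last sum as a stay. That sum is therefore at most
\[
B\log\frac{\Delta'}b+(R-B)\log\frac1{1-b}=B\log\Delta'+R\cdot H(b),
\]
and taking expectations and using \eqref{e:gain} proves the bound. If $b>1/2$ and $\Delta'\ge2$, the bound is trivial, because $B+R\cdot H(b)\ge B+2(R-B)\ge R$.

Each round takes one pass over the states and arcs of $G'$ and one median computation in $G$. Only two weight vectors need to be stored.
\end{proof}

\section{Query complexity lower bound}\label{s:lower}

From now on $0<p<1/2$ is fixed and $B\ge1$. Implied constants depend only on $p$ and a parameter $\varepsilon\in(0,1)$. For the Drifting Target model, put
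\[
F=\frac{\log n+B\log\Delta}{C}+\frac{R\cdot H(B/R)}{C},
\qquad
T=\frac{\log n+B\log\Delta}{C}+\frac{R\cdot H(B/R)}{C_1}.
\]
Theorem~\ref{t:upper} gives the upper bound $F$, and \citet[Theorem 4.2]{GMR22} state the lower bound $F-o(F)$. Their reduction does not preserve cost: noisy binary search pays for every query, whereas a learner pays only for mistakes. The right quantity turns out to be $T$.

Our plan is to change the noise rate so that the feedback becomes useless. Rate $1/2$ hides where the target went, and rate $1-p$ hides that it left at all. The following standard lemma carries such conclusions back to rate $p$.

\begin{lemma}\label{l:noise}
Let $a\in\{1/2,1-p\}$. An experiment uses $k\ge1$ independent coins, and other randomness independent of them. Write $\Pr_x$ for its law when the coins have bias $x$. If $k\le(1-\varepsilon)\log m/D(p\|a)$ and an event $A$ has $\Pr_a(A)\le k^2/m$, then $\Pr_p(A)=O(1/k)$.
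\end{lemma}

\begin{proof}
Let $\delta=D(p\|a)$, and let $\Lambda$ be the log-likelihood ratio of the coins for bias $p$ against bias $a$. Under $\Pr_p$ it is a sum of $k$ independent bounded terms of mean $\delta$. By Chebyshev's inequality, $\Pr_p(\Lambda>(1+\varepsilon)k\delta)=O(1/k)$. Since $\log m\ge(1+\varepsilon+\varepsilon^2)k\delta$,
\[
\Pr\nolimits_p(A)\le O(1/k)+2^{(1+\varepsilon)k\delta}\Pr\nolimits_a(A)\le O(1/k)+k^22^{-\varepsilon^2k\delta}=O(1/k).\qedhere
\]
\end{proof}

\begin{theorem}\label{t:lower}
Let $1\le\Delta<n$. Let $G$ be the path on $n$ vertices, and let $G'$ be any digraph on $V$ in which every vertex has $\Delta$ out-neighbors other than itself. Then every algorithm can be forced to make at least
\[
(1-\varepsilon)\min\{R,T\}-O(B)
\]
mistakes in expectation, with a target sequence chosen in advance.
\end{theorem}

\begin{proof}
We may assume $\varepsilon R\ge B$, since otherwise $R=O(B)$. We use a random target sequence, so we may also assume that the learner is deterministic. Set $\theta=(1-\varepsilon)\min\{1,R/T\}$, $m=\lfloor\varepsilon R/B\rfloor$, and
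\[
k_0=\Big\lfloor\frac{\theta\log n}{C}\Big\rfloor,\qquad
k_1=\Big\lfloor\frac{\theta\log m}{C_1}\Big\rfloor,\qquad
k_2=\Big\lfloor\frac{\theta\log\lceil\Delta/2\rceil}{C}\Big\rfloor.
\]
Let $K=k_0+B(k_1+k_2)$. Since $0\le R\cdot H(B/R)-B\log(R/B)\le B\log e$, we have $\theta T-O(B)\le K\le\theta T$. It suffices to force $K-O(B)$ mistakes.

\emph{The adversary.} For each vertex $v$, fix a set $U(v)$ of $\lceil\Delta/2\rceil$ out-neighbors that lie on the same side of $v$ in the path. Let $v^+$ be the path neighbor of $v$ on that side.

The target starts at a uniformly random vertex, and the first $k_0$ rounds form a \emph{search phase}. Then come $B$ blocks of $m+k_1+k_2$ rounds each. They fit because $K+Bm\le R$. If a block begins with the target at $v$, the target moves just before a uniformly random round $\tau$ among the block's first $m$, to an independent uniformly random vertex of $U(v)$.

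Let $\sigma$ be the first round from $\tau$ onward whose query is not $v$, or $\tau+k_1$ if that is earlier. The rounds of the block before $\sigma$ form a \emph{waiting phase}, and the next $k_2$ rounds form a search phase.

Clean feedback on a path is unique. In a noisy round with query $q$ and target $t$, the adversary uses the first of these rules that applies.
\begin{enumerate}
\item[(a)] If $q=t$, return $q^+$.
\item[(b)] If the round is in a waiting phase and $q=v$, confirm $q$.
\item[(c)] Return the neighbor of $q$ away from $t$, or the only neighbor if $q$ is an endpoint.
\end{enumerate}
We bound each phase conditionally on the feedback before it and the target's earlier positions. There is nothing to prove for a phase whose $k_i$ is zero.

\emph{A search phase costs $k_i-O(1)$ mistakes, for $i=0$ or $2$.} When the phase begins, the target is uniform on a set of size $s=n$ or $s=\lceil\Delta/2\rceil$, respectively. This is because the feedback of a waiting phase does not depend on which vertex of $U(v)$ was chosen. Let $A$ be the event that the target is queried during the phase.

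Give the $k_i$ coins of the phase bias $1/2$. Until the target is queried, each feedback is then a uniformly random neighbor of the query. So up to that query the run can be coupled with one that is independent of the target, and $\Pr_{1/2}(A)\le k_i/s$. Lemma~\ref{l:noise} gives $\Pr_p(A)=O(1/k_i)$. Outside $A$, all $k_i$ queries are mistakes.

\emph{A waiting phase costs $k_1-O(1)$ mistakes.} Let $A$ be the event that the phase has fewer than $k_1$ mistakes. Its mistakes are the queries other than $v$ before $\tau$, together with all $\sigma-\tau$ queries from $\tau$ onward. So on $A$, the round $\sigma$ is one of the first $k_1$ rounds of the block whose query is not $v$, and $\sigma-k_1<\tau\le\sigma$.

Give the coins of rounds $\tau,\dots,\tau+k_1-1$ bias $1-p$. From $\tau$ until the phase ends, the feedback is then $v$ with probability $1-p$ and $v^+$ with probability $p$, exactly as if the target had stayed. So through the query of round $\sigma$, the run can be coupled with one in which the target stays at $v$. That run is independent of $\tau$, and it leaves at most $k_1^2$ values of $\tau$ for which $A$ can hold. Hence $\Pr_{1-p}(A)\le k_1^2/m$, and Lemma~\ref{l:noise} gives $\Pr_p(A)=O(1/k_1)$.

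The $2B+1$ phases are disjoint, so together they cost at least $K-O(B)$ mistakes in expectation.
\end{proof}

If noisy feedback is required to be incorrect, let rule (c) confirm $q$ at an endpoint. The feedback there is still independent of the target, and the proof goes through.

The bound stated by \citet{GMR22} survives in the following forms.

\begin{corollary}\label{c:survives}
On the problems of Theorem~\ref{t:lower}, every algorithm can be forced to make $\Omega(\min\{R,F\})$ mistakes in expectation. If $B\le R/2$, $F\le R$ and $R\cdot H(B/R)=o(F)$, it can be forced to make $F-o(F)$.
\end{corollary}

\begin{proof}
A target that tosses a fair coin to decide whether to move after each of the first $B$ rounds forces $B/2$ mistakes. The larger of this bound and that of Theorem~\ref{t:lower} is $\Omega(\min\{R,T\})$, and $T\ge(C/C_1)F$. For the second claim, $2B\le R\cdot H(B/R)=o(F)$ and $T=F-o(F)$, and $\varepsilon$ is arbitrary.
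\end{proof}

In particular, their statement holds if $B$ and $R$ may be chosen along with the graphs: take $B=1$ and $R=\lceil3\log n/C\rceil$, and let $n\to\infty$.

\section{Efficient algorithm matching the lower bound}\label{s:match}

In \eqref{e:total}, a move is expensive because it could occur in any of $R$ rounds. We make moves cheaper by running Algorithm~\ref{a:main} in only a few rounds. In the others, the learner repeats its last query and uses a counter to decide when to give it up.

Let $\eta\in(0,1)$ be a small constant, $\rho=p/(1-p)$, and $h=\lceil\log(R/B)/\log(1/\rho)\rceil$. Let $W$ be the adjacency matrix of $G'$ without self-loops, divided by $\Delta'$, and put
\[
\pi=(1-\eta)\sum_{j\ge0}(\eta W)^j=(1-\eta)(I-\eta W)^{-1}.
\]
The row sums of $\pi$ are at most $1$. If $j$ moves lead from $u$ to $u'$, then $\pi(u,u')\ge(1-\eta)(\eta/\Delta')^j$.

\begin{algorithm}[ht]
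\caption{Search and hold}\label{a:hold}
\begin{algorithmic}
\STATE $c\gets0$
\FOR{each of the $R$ rounds}
\IF{$c=0$}
\STATE Run the next iteration of Algorithm~\ref{a:main} with $\pi$, and call its query $q$ \COMMENT{Search round}
\STATE With probability $\eta$, set $c\gets1$
\ELSE
\STATE Query $q$ again \COMMENT{Holding round}
\STATE $c\gets\min\{c+1,h\}$ if $q$ is confirmed, and $c\gets c-1$ otherwise
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:match}
For a suitable $\eta=\eta(p,\varepsilon)$, Algorithm~\ref{a:hold} uses $\mathrm{poly}(n')$ operations per round, and its expected number of mistakes is at most
\[
(1+\varepsilon)\,\frac{\log n'+B\log\Delta'}{C}+\frac{R\cdot H(B/R)}{C_1}+O(B).
\]
\end{theorem}

\begin{proof}
The running time is that of one matrix inversion and the updates of Algorithm~\ref{a:main}. Let $M_s$ and $M_h$ be the expected numbers of mistakes in search rounds and holding rounds. Let $N$ be the expected number of search rounds without a mistake. We use two potentials, where $t$ denotes the current target. Both vanish when $c=0$, so choosing a new $q$ does not change them.

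First consider $c\cdot\one[q\ne t]$. A move raises it by at most $h$. In expectation, a search mistake raises it by $\eta$ and a holding mistake lowers it by at least $1-2p$. Correct queries leave it unchanged. It starts at zero and is never negative, so
\begin{equation}\label{e:hold}
(1-2p)M_h\le\eta M_s+Bh.
\end{equation}

Next consider $(1-\rho^c)\cdot\one[q=t]$. A move lowers it by at most $1$, and mistakes leave it unchanged. A correct search round raises it by $\eta(1-\rho)$ in expectation. A correct holding round with $c<h$ does not lower it in expectation, since $(1-p)\rho^{c+1}+p\rho^{c-1}=\rho^c$. With $c=h$, the expected loss is at most $p(\rho^{h-1}-\rho^h)\le\rho^h\le B/R$. This potential starts at zero and never exceeds $1$, so
\begin{equation}\label{e:correct}
\eta(1-\rho)N\le1+2B.
\end{equation}

Finally, apply \eqref{e:gain} and \eqref{e:total} to the search rounds alone, with the states that the target occupies in those rounds. This is valid because the type of a round is determined before its coin is tossed. Writing $\gamma=\log\frac1{1-\eta}$, we obtain
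\[
C\,M_s\le\log n'+B\log(\Delta'/\eta)+\gamma(M_s+N).
\]
Take $\eta$ small enough that $\gamma<C$. By \eqref{e:correct}, $M_s\le(\log n'+B\log\Delta')/(C-\gamma)+O(B)$. By \eqref{e:hold} and $C_1=(1-2p)\log(1/\rho)$,
\[
M_s+M_h\le\Big(1+\frac{\eta}{1-2p}\Big)\frac{\log n'+B\log\Delta'}{C-\gamma}+\frac{B\log(R/B)}{C_1}+O(B).
\]
For sufficiently small $\eta$ this gives the claim.
\end{proof}

\begin{corollary}\label{c:false}
The lower bound $F-o(F)$ of \citet[Theorem 4.2]{GMR22} fails for every fixed $n$, $\Delta$ and $B\ge1$ as $R\to\infty$, even if directed feedback graphs are allowed.
\end{corollary}

\begin{proof}
Modify Algorithm~\ref{a:hold} to query a uniformly random vertex in each search round, so that $M_s=(n-1)N$. Inequalities \eqref{e:hold} and \eqref{e:correct} use nothing about either graph. So on every problem the expected number of mistakes is at most $B\log R/C_1+O(nB)$. But $F=(1+o(1))B\log R/C$, and $C<C_1$.
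\end{proof}

Here $F=o(R)$, so capping the claimed bound at $R$ would not repair it. At $p=1/4$, for example, it is too large by the factor $C_1/C\approx4.2$.

We end by closing the gap of \citet{EKMS20} for drifting targets that move in a vanishing fraction of the rounds.

\begin{corollary}
Let $1\le\Delta<n$ and $1\le B=o(R)$. On the hardest Drifting Target problem with these parameters and an undirected feedback graph, the optimal expected number of mistakes is
\[
(1+o(1))\min\Big\{R,\ \frac{\log n+B\log\Delta}{1-H(p)}+\frac{R\cdot H(B/R)}{(1-2p)\log\frac{1-p}{p}}\Big\}.
\]
\end{corollary}

\begin{proof}
Since $T\ge B\log(R/B)/C_1$, we have $B=o(\min\{R,T\})$. Combine Theorems~\ref{t:lower} and~\ref{t:match} with the trivial upper bound $R$, and let $\varepsilon\to0$.
\end{proof}

\end{document}
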